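\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,graphicx}
\usepackage{algorithm,algorithmic}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{The Exact Worst-case Subsidy for Weighted Envy-free Allocation with Additive Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much money is needed to remove weighted envy when $m$ indivisible goods are divided among $n$ agents. For additive valuations with item values in $[0,1]$, we determine the worst-case subsidy exactly for \emph{every} weight vector, both for each agent and in total. Here the worst case ranges over all numbers of items, and identical items already realize it. This result is existential. In polynomial time, we find a Pareto efficient allocation that needs at most $9n\rho^2$ per agent, where $\rho$ is the ratio of the largest weight to the smallest. For matroidal valuations, we compute a welfare maximizing allocation that needs at most $\frac m2(\rho-1)+\rho$ per agent, within a factor of two of the known lower bound for non-wasteful allocations. Finally, we show that for three or more agents there may be no allocation that is both weighted envy-freeable and weighted envy-free up to one item transfer.
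\end{abstract}

\section{Introduction}

Indivisible goods often cannot be divided without envy, and a standard remedy is to pay the agents subsidies. If the agents have equal entitlements and additive valuations, and no item is worth more than one unit, then one unit per agent is enough and is sometimes necessary \citep{Brustle}.

Aziz et al.~\citep{Aziz} showed that this guarantee fails under unequal entitlements. Write $\rho=w_{max}/w_{min}$ for the ratio of the extreme weights. They proved that a subsidy of $m\rho$ per agent suffices. They also gave additive instances that need almost $(n-1)\rho$, and matroidal instances whose non-wasteful allocations need $\frac m2(\rho-1)$. They asked for these two gaps to be closed. For additive valuations and integer weights with sum $W$ and greatest common divisor one, Klein Elmalem et al.~\citep{KGS,Merged} later placed the worst-case total subsidy between $W/w_{min}-1$ and $W-w_{min}$.

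We show that the true answer depends on the arithmetic of the weights, and we give a formula for it. For example, let $n\ge3$ and let all weights be close to one another. If they are equal, the worst-case subsidy of an agent is $1$. If they are in the ratio $101:100:\dots:100$, it is exactly $2$. If they are linearly independent over the rationals, it is about $n$. So no bound that varies continuously with the weights can be within a constant factor of the truth for all $n$ and all weights.

\paragraph{Contributions}
Table~\ref{tbl} compares our bounds with the earlier ones. Item values lie in $[0,1]$ throughout.
\begin{enumerate}
\item For additive valuations and every weight vector $w$, we find the exact worst-case subsidy $S_i(w)$ of each agent $i$ and the exact worst-case total $S(w)$. A single outcome meets all these bounds (Theorem~\ref{thm:main}). The proof uses a fixed point and does not give a polynomial time algorithm.
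\item For additive valuations, we compute in polynomial time a Pareto efficient allocation that needs at most $9n\rho^2$ per agent (Theorem~\ref{thm:poly}). This bound depends neither on $m$ nor on the denominators of the weights. Its linear growth in $n$ is optimal over weights of ratio at most any fixed $\rho>1$.
\item For matroidal valuations, we compute in polynomial time a welfare maximizing allocation that needs at most $\frac m2(\rho-1)+\rho$ per agent (Theorem~\ref{thm:matroid}).
\item We answer negatively the question of \citep{Aziz} whether weighted envy-freeability is always compatible with weighted envy-freeness up to one item transfer (Proposition~\ref{prop:transfer}).
\end{enumerate}

\begin{table}[t]
\caption{Worst-case subsidies. The earlier bounds in the first row are from \citep{KGS,Merged} and use integer weights with sum $W$ and greatest common divisor one. The other earlier bounds are from \citep{Aziz}, whose lower bounds hold for suitable weights. The matroidal lower bound concerns non-wasteful allocations.}
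\label{tbl}
\begin{center}
\resizebox{\columnwidth}{!}{
\begin{tabular}{lccc}
Setting & Earlier lower bound & Earlier upper bound & This paper\\ \hline
Additive, total & $W/w_{min}-1$ & $W-w_{min}$ & exactly $S(w)$ [Thm~\ref{thm:main}]\\[1mm]
Additive, per agent & $(n-1)\rho$ & $m\rho$ & exactly $S_i(w)$ [Thm~\ref{thm:main}]\\[1mm]
\quad Pareto efficient, polynomial time & $(n-1)\rho$ & $m\rho$ & $9n\rho^2$ [Thm~\ref{thm:poly}]\\[1mm]
Matroidal, per agent & $\max\{\frac m2(\rho-1),\rho\}$ & $m\rho$ & $\frac m2(\rho-1)+\rho$ [Thm~\ref{thm:matroid}]\\ \hline
\end{tabular}}
\end{center}
\end{table}

\textbf{Organisation.} Sections~\ref{sec:related} and~\ref{sec:model} contain the background and the model. Section~\ref{sec:main} proves the exact bounds, and Section~\ref{sec:alg} gives the two algorithms. Section~\ref{sec:approx} treats approximate envy-freeness, and Section~\ref{sec:conc} lists open questions. Two proofs are deferred to the Appendix.

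\section{Related Work}\label{sec:related}

\subsection{Envy-freeness with money}
Halpern and Shah~\citep{HS} characterized envy-freeable allocations and their minimum subsidies. Brustle et al.~\citep{Brustle} obtained the bound of one per agent by allocating items in rounds and analysing raised valuations. Lu, Mackenzie and Suzuki~\citep{LMS} extended it to mixtures of goods and chores, and gave a short proof for goods that telescopes the values of a single agent. We borrow the rounds, the raised valuations and the telescoping from these two papers. Goko et al.~\citep{Goko} obtained a subsidy of one per agent for matroidal valuations. With equal weights, Theorems~\ref{thm:main} and~\ref{thm:matroid} reduce to the subsidy bounds of \citep{Brustle} and \citep{Goko}.

\subsection{Subsidies with entitlements}
The closest works are \citep{Aziz}, \citep{KGS} and their joint version \citep{Merged}. Besides the bounds in Table~\ref{tbl}, Aziz et al.\ prove the upper bound $(n-1)\rho+1$ when all items are identical. The staircases defined below occur as intermediate states of their algorithm for that case. Our lower bounds refine their construction with nearly equal values.

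Garg, Sharma and Wu~\citep{GSW} found the optimal total subsidy, as a function of $n$, for weighted \emph{proportionality}. They also use a fixed point theorem, applied to the coefficients of a weighted welfare function. Panchapakesan and Vaish~\citep{PV} extended to goods and chores the two-agent result of \citep{Aziz} on envy-freeness up to one transfer.

Our rounding step is a special case of the one of Budish et al.~\citep{BCKM}, and rounding a Fisher market equilibrium follows Barman and Krishnamurthy~\citep{BK}. For matroidal valuations we start from the General Yankee Swap of Viswanathan and Zick~\citep{VZ}, which was adapted to binary additive valuations with subsidies in \citep{KGS}.

\section{Model}\label{sec:model}

Let $N$ be a set of $n\ge2$ agents and $M$ a set of $m$ items. Agent $i$ has a real weight $w_i>0$, where $\sum_iw_i=1$, and a valuation $v_i$. The valuation is \emph{additive} if $v_i(A)=\sum_{g\in A}v_i(g)$, and then we require $v_i(g)\in[0,1]$. It is \emph{matroidal} if it is the rank function of a matroid on $M$. In algorithmic statements, all numbers are rationals written in binary, and matroids are given by rank oracles.

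An \emph{allocation} $X=(X_i)_{i\in N}$ is a partition of all of $M$. It is \emph{welfare maximizing} if it maximizes $\sum_iv_i(X_i)$, and \emph{Pareto efficient} if no allocation is better for some agent and worse for none. It is \emph{non-wasteful} if no such improvement arises from moving a single item.

\begin{definition}[Weighted envy-freeability]
An outcome $(X,p)$ with subsidies $p\in\mathbb R_{\ge0}^N$ is \emph{weighted envy-free} if
\[
\frac{v_i(X_i)+p_i}{w_i}\ge\frac{v_i(X_j)+p_j}{w_j}\qquad\text{for all }i,j\in N.
\]
If such a $p$ exists, $X$ is \emph{weighted envy-freeable}.
\end{definition}

The \emph{weighted envy-graph} is the complete digraph on $N$ with edge lengths $\ell(i,j)=v_i(X_j)/w_j-v_i(X_i)/w_i$. By \citep[Theorems 1 and 2]{Aziz}, $X$ is weighted envy-freeable if and only if this graph has no positive cycle. In that case the minimum subsidy of $i$ is $w_i$ times the length of a longest path from $i$.

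For a vector $x\in\mathbb Z_{\ge0}^N$ of item counts, put $|x|=\sum_ix_i$ and call $x_i/w_i$ the \emph{level} of $i$. Two vectors $\delta,t\in\mathbb R^N$ are \emph{aligned} if $\delta_i>\delta_j$ implies $t_i\ge t_j$. The next lemma is essentially \citep[Lemma 4]{Aziz}.

\begin{lemma}\label{lem:aligned}
\begin{enumerate}
\item[(a)] If valuations are additive and items are identical, then in a weighted envy-freeable allocation the per-item values and the levels are aligned.
\item[(b)] Let $\delta,t$ be aligned. Number the agents so that both are non-decreasing, and define the \emph{charges} $q_i=\sum_{k<i}\delta_k(t_{k+1}-t_k)$. Then $\delta_it_i-q_i\ge\delta_it_j-q_j$ for all $i,j$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) With per-item values $\delta$ and levels $t$, the cycle through $i$ and $j$ has length $-(\delta_i-\delta_j)(t_i-t_j)$. (b) For $j<i$ we have $\delta_j(t_i-t_j)\le q_i-q_j\le\delta_i(t_i-t_j)$.
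\end{proof}

\begin{lemma}[cf.\ \citep{BCKM}]\label{lem:round}
Suppose each item has a probability distribution over finitely many options, and each option belongs to at most one agent. For each agent, fix a linear order of the (item, option) pairs that belong to her. Then one can choose an option from the support of each item so that, in every initial segment of every order, the number of chosen pairs is the total probability of the segment rounded up or down. For rational data this takes polynomial time.
\end{lemma}
\begin{proof}
Make each item a source of one unit of flow, and give each agent a directed path to a common sink. Her $k$th pair is an arc from its item to the $k$th node of her path. Options that belong to nobody are arcs to the sink. The probabilities define a flow. By integrality of network flows, there is an integral flow that rounds it up or down on every arc.
\end{proof}

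\section{An Exact Characterization and its Implications}\label{sec:main}

Valuations are additive throughout this section.

\begin{definition}[Staircase]
For an ordering $\sigma$ of $N$ and a real $T\ge0$, the \emph{staircase} $c=c^\sigma(T)$ is given by
\[
c_{\sigma(1)}=\lfloor w_{\sigma(1)}T\rfloor,\qquad
c_{\sigma(k+1)}=\Big\lfloor \frac{w_{\sigma(k+1)}}{w_{\sigma(k)}}\,c_{\sigma(k)}\Big\rfloor .
\]
\end{definition}

This is the greatest integer vector whose levels are at most $T$ and non-increasing along $\sigma$. It is non-decreasing in $T$. The step to agent $h$ lowers the level by less than $1/w_h$, so every level exceeds $T-\sum_h1/w_h$.

\begin{definition}[Deficit]
For an ordering $\sigma$ with first agent $a$ and an integer $s\ge0$, let
\[
d^{\sigma,s}=\frac{s+1}{w_a}\,w-c^\sigma(s/w_a)-e_a,
\]
where $e_a$ is the unit vector of $a$. Put
\[
S_i(w)=\sup_{\sigma,s}d_i^{\sigma,s},\qquad S(w)=\sup_{\sigma,s}\sum_{i\in N}d_i^{\sigma,s}.
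\]
\end{definition}

In words, we give one more item to the top agent of a staircase and record how much each agent lacks to reach her level. We have $d_a^{\sigma,s}=0$ and $0\le d_i^{\sigma,s}\le\sum_hw_i/w_h$. For rational weights $d^{\sigma,s}$ is periodic in $s$, so the suprema are maxima over finite sets.

\begin{example}
Take weights in the ratio $2:3:2$, in this order, and $s=1$. The staircase is $(1,1,0)$. After one more item for the first agent the counts are $(2,1,0)$, while equal levels would need $(2,3,2)$. The deficit is $(0,2,2)$.
\end{example}

\begin{theorem}\label{thm:main}
Let $w$ be any weight vector. Every instance with weights $w$ and additive valuations with item values in $[0,1]$ has a weighted envy-free outcome $(X,p)$ with
\[
p_i\le S_i(w)\ \text{ for all } i\in N\qquad\text{and}\qquad\sum_{i\in N}p_i\le S(w).
\]
None of these $n+1$ bounds, taken on its own, can be replaced by a smaller number that depends only on $w$, even for identical items.
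\end{theorem}

\subsection{Lower bound}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
Fix $\sigma$, $s$ and $\varepsilon\in(0,1)$. Let $a=\sigma(1)$ and $c=c^\sigma(s/w_a)$. Take $m=|c|+1$ identical items, with per-item values in $[1-\varepsilon,1]$ that strictly decrease along $\sigma$.

Consider a weighted envy-free outcome with counts $x$. Its levels are non-increasing along $\sigma$ by Lemma~\ref{lem:aligned}(a). Hence $x_a\ge s+1$, since otherwise $x\le c$. As $j$ does not envy $a$ and $p_a\ge0$,
\begin{equation}\label{eq:lb}
p_j\ge(1-\varepsilon)\Big(\frac{w_j}{w_a}x_a-x_j\Big)\ge(1-\varepsilon)\Big(\frac{w_j}{w_a}(s+1)-x_j\Big).
\end{equation}
Summing over $j$ gives $\sum_jp_j\ge(1-\varepsilon)\sum_jd_j^{\sigma,s}$.

Now fix an agent $i\ne a$. Moving $i$ to the end of $\sigma$ does not increase $c_i$, so in computing $S_i(w)$ we may assume that $i$ is last. Suppose $x_i\ge c_i+1$, and let $h$ be the predecessor of $i$. Then $x_h/w_h\ge(c_i+1)/w_i>c_h/w_h$, so $x_h\ge c_h+1$. Continuing in this way gives $|x|\ge|c|+n>m$, which is impossible. So $x_i\le c_i$, and \eqref{eq:lb} gives $p_i\ge(1-\varepsilon)d_i^{\sigma,s}$.
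\end{proof}

\subsection{Upper bound}

We will sell the items in rounds against personal thresholds. The items sold up to any round will behave like an instance with identical items, in which an agent's value is the next drop of her threshold. A fixed point makes the counts aligned with these drops and at least as large as a staircase, in all rounds at once.

Let $0=T_0<T_1<\cdots$ list all numbers $k/w_i$ with $k\in\mathbb Z_{\ge0}$ and $i\in N$. Call a count vector $x$ \emph{$T$-full} if $x\ge c^\sigma(T)$ for some ordering $\sigma$.

\begin{lemma}\label{lem:full}
Let $y$ be $T_r$-full, with maximum level $\tau\le T_{r+1}$. Then $w_i\tau-y_i\le S_i(w)$ for every $i$, and $\sum_i(w_i\tau-y_i)\le S(w)$.
\end{lemma}
\begin{proof}
The case $\tau=0$ is trivial. Fullness is inherited by smaller values of $T$, so after decreasing $r$ we may assume $\tau=T_{r+1}$. Let $y\ge c=c^\sigma(T_r)$, $a=\sigma(1)$ and $s=c_a$. Then $c=c^\sigma(s/w_a)$ and $\tau\le(s+1)/w_a$. Also $|y|\ge|c|+1$, because no level of $c$ equals $\tau$. This gives $\sum_i(w_i\tau-y_i)\le\sum_id^{\sigma,s}_i$, and $w_i\tau-y_i\le d_i^{\sigma,s}$ for $i\ne a$.

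For $i=a$, we may assume that the level $\tau$ is attained by some $j\ne a$. Take an ordering $\sigma'$ that starts with $j$, and let $s'=y_j-1$. Since $s'/w_j\le T_r$, we have $c_a^{\sigma'}(s'/w_j)\le\lfloor w_aT_r\rfloor\le y_a$. Hence $w_a\tau-y_a\le d_a^{\sigma',s'}$.
\end{proof}

The next lemma interpolates between the staircases of different orderings in a way that survives rounding. It is proved in the Appendix.

\begin{lemma}\label{lem:smooth}
For all $T\ge0$ and $\varepsilon>0$ there is a continuous map $z:\mathbb R^N\to\mathbb R_{\ge0}^N$ such that for every $\lambda$:
\begin{enumerate}
\item[(i)] $\lceil z_i(\lambda)\rceil\le w_iT$ for all $i$;
\item[(ii)] if $\lambda_i\ge\lambda_j+\varepsilon$, then $\lfloor z_i(\lambda)\rfloor/w_i\ge\lceil z_j(\lambda)\rceil/w_j$;
\item[(iii)] $z(\lambda)\ge c^\sigma(T)$ whenever $\lambda$ is non-increasing along $\sigma$.
\end{enumerate}
\end{lemma}

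Choose $R$ so large that all coordinates of every $T_R$-full vector exceed $m$. Add more than $T_R$ \emph{dummy} items, worth zero to everyone. \emph{Thresholds} are real numbers $\Lambda_i(r)$ for $i\in N$ and rounds $r=1,\dots,R$. Put $\Lambda_i(R+1)=0$ and $\lambda_i(r)=\Lambda_i(r)-\Lambda_i(r+1)$. The drops $\lambda_i(r)$ determine the thresholds and may be negative.

\begin{definition}[Sale]
Given thresholds, the option of selling item $g$ to agent $j$ in round $r$ is \emph{allowed} if $v_i(g)\le\Lambda_i(s)$ for all $i$ and all $s<r$, and
\[
v_j(g)-\Lambda_j(r)=\max_{i\in N}\big(v_i(g)-\Lambda_i(r)\big)\ge0.
\]
Leaving $g$ unsold is allowed if $v_i(g)\le\Lambda_i(s)$ for all $i$ and all $s\le R$. A \emph{sale} chooses an allowed option for each item. We write $x_i(r)$ for the number of items sold to $i$ in rounds $1,\dots,r$, and $t_i(r)=x_i(r)/w_i$.
\end{definition}

Every item has an allowed option: consider the first round, if any, in which its value to some agent exceeds her threshold.

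\begin{lemma}\label{lem:sale}
There are non-negative thresholds and a sale such that for every round $r$:
\begin{enumerate}
\item[(a)] $t_i(r)\le T_r$ for all $i$;
\item[(b)] $\lambda(r)$ and $t(r)$ are aligned;
\item[(c)] $x(r)$ is $T_r$-full.
\end{enumerate}
\end{lemma}
\begin{proof}
For $r=R,R-1,\dots,0$, define $\theta_r=2+\sum_{s=r+1}^RK_s$ and $K_r=R\theta_r$. We restrict the drops to the box $-K_r\le\lambda_i(r)\le\theta_0$. In this box, if $0\le r<s$ and $\lambda_h(s)\ge\theta_r$, then $\Lambda_h(s')\ge2$ for $r<s'\le s$. Therefore
\begin{equation}\label{eq:block}
\lambda_h(s)\ge\theta_r\ \Longrightarrow\ \text{no sale to $h$ is allowed in rounds } r+1,\dots,s.
\end{equation}

\emph{The fixed point.} Fix $\varepsilon>0$, and let $z^r$ be the map of Lemma~\ref{lem:smooth} for $T_r$ and $\varepsilon$. Let $\xi$ specify for each item a probability distribution over all options. Let $L_i(r)$ be the expected number of items that $\xi$ sells to $i$ up to round $r$. Map $(\xi,\lambda)$ to the set of pairs $(\xi',\lambda')$ such that $\xi'$ uses only options allowed under $\lambda$, and $\lambda'$ maximizes
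\[
\sum_{i,r}\lambda'_i(r)\,\big(L_i(r)-z^r_i(\lambda(r))\big)
\]
over the box. The domain is compact and convex, and the values are non-empty and convex. The graph is closed, because being allowed is a closed condition and each $z^r$ is continuous. Kakutani's theorem gives a fixed point $(\xi,\lambda)$.

If $L_i(r)>z_i^r(\lambda(r))$, then $\lambda_i(r)=\theta_0$, and \eqref{eq:block} gives $L_i(r)=0$, a contradiction. Thus
\begin{equation}\label{eq:load}
L_i(r)\le z^r_i(\lambda(r)),\quad\text{with equality if }\lambda_i(r)>-K_r.
\end{equation}
In particular $\sum_iL_i(R)\le T_R$. So some dummy is allowed to stay unsold, and all thresholds are non-negative.

\emph{Rounding.} Apply Lemma~\ref{lem:round}, ordering each agent's pairs by round. We obtain a sale with $\lfloor L_i(r)\rfloor\le x_i(r)\le\lceil L_i(r)\rceil$. By \eqref{eq:load} and Lemma~\ref{lem:smooth}, it satisfies (a) and
\begin{equation}\label{eq:eps}
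\lambda_i(r)\ge\lambda_j(r)+\varepsilon\ \Longrightarrow\ t_i(r)\ge t_j(r).
\end{equation}

\emph{Fullness.} Fix $r$, and let $i$ minimize $t_i(r)$. We claim that there is a round $s\ge r$ such that every $h$ with $\lambda_h(s)\ge\lambda_i(s)$ satisfies $\lambda_h(s)>-K_s$ and $x_h(s)=x_h(r)$. If $\lambda_i(r)>-K_r$, take $s=r$. Otherwise $\Lambda_i(r+1)=\Lambda_i(r)+K_r\ge R\theta_r$. Then $\lambda_i(s)\ge\theta_r$ for some $s>r$, and the claim follows from \eqref{eq:block}.

Let $\sigma$ order the agents by non-increasing $\lambda(s)$, and let $c=c^\sigma(T_r)$. If $h=i$ or $h$ precedes $i$, then \eqref{eq:load} and Lemma~\ref{lem:smooth}(iii) give
\[
x_h(r)=x_h(s)\ge\lfloor z^s_h(\lambda(s))\rfloor\ge c^\sigma_h(T_s)\ge c_h.
\]
If $h$ follows $i$, then $c_h/w_h\le c_i/w_i\le t_i(r)\le t_h(r)$. This proves (c).

Finally, let $\varepsilon\to0$. The box does not depend on $\varepsilon$, and there are finitely many choices of options. So along a subsequence the sale is constant and $\lambda$ converges. In the limit the chosen options are still allowed, and \eqref{eq:eps} gives (b).
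\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Take the sale of Lemma~\ref{lem:sale}, and let $X_i$ be the set of items sold to $i$. Since $x_i(R)>m$, each agent buys a dummy, so one of her thresholds is zero. Hence every unsold item is worthless to everyone. At the end we may therefore delete the dummies and distribute the unsold items arbitrarily. Put $x(0)=0$ and $x(R+1)=x(R)$.

\emph{Monotone thresholds.} For $0\le r\le R+1$, let $U_i(r)=\min\{1,\Lambda_i(1),\dots,\Lambda_i(r)\}$. For $0\le r\le R$, let $\delta_i(r)=U_i(r)-U_i(r+1)$. Then
\begin{equation}\label{eq:one}
\delta_i(r)\ge0,\qquad\sum_{r=0}^R\delta_i(r)=1.
\end{equation}
If $g$ is sold to $j$ in round $r$, put $\pi(g)=v_j(g)-\Lambda_j(r)\ge0$. For every $i$ we have $v_i(g)\le U_i(r-1)$ and $v_i(g)\le\Lambda_i(r)+\pi(g)$, so $v_i(g)\le U_i(r)+\pi(g)$. For the buyer, $\Lambda_j(r)\le v_j(g)\le U_j(r-1)$, which gives
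\begin{equation}\label{eq:buyer}
U_j(r)=\Lambda_j(r),\qquad v_j(g)=U_j(r)+\pi(g),\qquad \pi(g)\le\delta_j(r-1).
\end{equation}
Summing over $X_j$ and using $U_i(r)=\sum_{s\ge r}\delta_i(s)$, we obtain
\begin{equation}\label{eq:layers}
\frac{v_i(X_j)}{w_j}\le\frac{\pi(X_j)}{w_j}+\sum_{r=0}^R\delta_i(r)\,t_j(r),\quad\text{with equality if }i=j.
\end{equation}

\emph{The vectors $\delta(r)$ and $t(r)$ are aligned.} Suppose $\delta_h(r)>\delta_j(r)$. We may assume $x_j(r)>0$. By \eqref{eq:buyer} there is a last round $r_0\le r$ with $U_j(r_0)=\Lambda_j(r_0)$, and $j$ buys nothing in rounds $r_0+1,\dots,r$. Also $U_j(r)=\Lambda_j(r_0)$. Since $\delta_h(r)>0$, we have $U_h(r+1)=\Lambda_h(r+1)$. Thus
\[
\Lambda_h(r_0)-\Lambda_h(r+1)\ge\delta_h(r)>\delta_j(r)\ge\Lambda_j(r_0)-\Lambda_j(r+1).
\]
So $\lambda_h(s)>\lambda_j(s)$ for some $s$ with $r_0\le s\le r$. Lemma~\ref{lem:sale}(b) gives $t_h(r)\ge t_h(s)\ge t_j(s)=t_j(r)$.

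\emph{The subsidies.} Let $q(r)$ be the charges of Lemma~\ref{lem:aligned}(b) for $\delta(r)$ and $t(r)$, and put $\phi_i=\pi(X_i)/w_i+\sum_rq_i(r)$. By \eqref{eq:layers},
\[
\frac{v_i(X_j)}{w_j}-\phi_j\le\sum_r\big(\delta_i(r)t_j(r)-q_j(r)\big)\le\sum_r\big(\delta_i(r)t_i(r)-q_i(r)\big)=\frac{v_i(X_i)}{w_i}-\phi_i.
\]
Let $a$ maximize $\phi_a$, and set $p_i=w_i(\phi_a-\phi_i)\ge0$. Then $(X,p)$ is weighted envy-free.

By \eqref{eq:buyer}, $\pi(X_a)/w_a\le\sum_r\delta_a(r)(t_a(r+1)-t_a(r))$. By Lemma~\ref{lem:aligned}(b), $q_a(r)-q_i(r)\le\delta_a(r)(t_a(r)-t_i(r))$. As $\pi(X_i)\ge0$, it follows that
\[
\phi_a-\phi_i\le\sum_{r=0}^R\delta_a(r)\big(t_a(r+1)-t_i(r)\big).
\]
Let $y(r)$ be $x(r)$ with the coordinate of $a$ raised to $x_a(r+1)$, and let $\tau_r$ be its maximum level. Then
\[
p_i\le\sum_{r=0}^R\delta_a(r)\big(w_i\tau_r-y_i(r)\big)
\]
for $i\ne a$, and also for $i=a$ because $p_a=0$. Each $y(r)$ is $T_r$-full and has $\tau_r\le T_{r+1}$. The coefficients $\delta_a(r)$ do not depend on $i$. Hence Lemma~\ref{lem:full} and \eqref{eq:one} give both $p_i\le S_i(w)$ and $\sum_ip_i\le S(w)$.
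\end{proof}

\subsection{Particular weights}

The following values are computed in the Appendix.

\begin{corollary}\label{cor:values}
\begin{enumerate}
\item We always have $S_i(w)\le\sum_hw_i/w_h\le(n-1)\rho+1$. The first inequality is an equality if the weights are linearly independent over $\mathbb Q$.
\item If all but $k$ agents have the same weight, then $S_i(w)\le(2k+1)\rho$. For equal weights, $S_i(w)=1$ and $S(w)=n-1$.
\item If $n=2$ and $w_1:w_2=k_1:k_2$ with coprime integers $k_1,k_2$, then $S_1(w)=(k_1+k_2-1)/k_2$ and $S_2(w)=(k_1+k_2-1)/k_1$.
\item If $n\ge3$ and the weights are in the ratio $(k+1):k:\dots:k$ for an integer $k\ge2$, then $S_i(w)=2$ for all $i$, and $S(w)=2(n-1)$.
\end{enumerate}
\end{corollary}

In the last case, the bounds of \citep{KGS,Merged} left the total anywhere between $n-1+1/k$ and $(n-1)k+1$.

\section{Algorithms for Restricted Domains}\label{sec:alg}

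\subsection{Additive valuation}

\begin{theorem}\label{thm:poly}
For additive valuations with item values in $[0,1]$, one can compute in polynomial time a weighted envy-free outcome $(X,p)$ such that $X$ is Pareto efficient and $p_i\le9w_i/w_{min}^2\le9n\rho^2$ for all $i$.
\end{theorem}

A \emph{linear Fisher market} has divisible goods in unit supply and buyers with budgets and additive valuations. In an equilibrium all goods are sold, and each buyer spends her whole budget on goods of maximum value per price. Suppose budgets are positive, every buyer values some good, and every good is valued by some buyer. Then the equilibrium prices are unique, positive and rational, and an equilibrium can be computed in polynomial time \citep{DPSV}.

We also need the known fact that no price falls when budgets increase or buyers are added. To see this, let $\pi$ and $\pi'$ be the old and new prices. Let $G$ be the set of goods minimizing $\pi'(g)/\pi(g)$. A buyer who spent anything on $G$ at $\pi$ spends everything on $G$ at $\pi'$. So $\pi'(G)\ge\pi(G)$, and the minimum ratio is at least one.

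Items worthless to everyone can be assigned arbitrarily, so assume that there are none. Put $\kappa=2/w_{min}^2$ and $Q=1+\kappa$. Add a good $g_0$ with $v_i(g_0)=Q$ for all $i$. For $B\in[0,2]^N$, the market $\mathcal M(B)$ has the following buyers, omitting those with budget zero:
\begin{itemize}
\item an outside buyer with budget $Q$, who values only $g_0$;
\item for each agent $i$, a buyer with valuation $v_i$ and budget $w_i$;
\item for each pair $\{i,h\}$, a buyer with values $\max\{v_i(g),v_h(g)\}$ and budget $\kappa w_iw_h\max\{B_i,B_h\}$.
\end{itemize}
Each pair buyer will pass her purchases to the member who gets more value per price. This separates the agents' spending enough for alignment to survive rounding.

\begin{algorithm}[h]
\caption{Polynomial time algorithm for $9n\rho^2$ subsidies}\label{alg:market}
\begin{algorithmic}[1]
\STATE $B\gets0$
\REPEAT
\STATE Compute an equilibrium of $\mathcal M(B)$, with prices $\pi$
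\STATE For each $i$, let $\alpha_i=\min\{\pi(g)/v_i(g): g\in M\cup\{g_0\},\ v_i(g)>0\}$
\STATE For each $i$, set $B_i\gets2^{\lceil\log_2\alpha_i\rceil}$
\UNTIL{$B$ did not change}
\STATE Give each agent the purchases of her own buyer. Give each pair buyer's share of a good to a member of the pair who values it most\label{line:hand}
\STATE Discard $g_0$ and round by Lemma~\ref{lem:round}, ordering the items of $i$ by non-increasing $v_i$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
\emph{Running time.} The budgets other than the outside buyer's sum to at most $Q$. Hence $\bar\alpha=\pi(g_0)/Q$ lies in $[1,2]$. Since $\alpha_i\le\bar\alpha$, the vector $B$ stays in $[0,2]^N$. By induction and the monotonicity of prices, $B$ never decreases. After the first iteration its coordinates are powers of two with polynomially bounded exponents. Every later iteration but the last at least doubles one of them. So the algorithm runs in polynomial time.

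\emph{Efficiency.} The best value per price of the buyer $\{i,h\}$ is $\max\{1/\alpha_i,1/\alpha_h\}$. So if her share of $g$ goes to $i$, then $\alpha_i\le\alpha_h$ and $\pi(g)=\alpha_iv_i(g)$. Rounding does not enlarge supports. Hence in the output $X$,
\begin{equation}\label{eq:mbb}
\alpha_iv_i(g)\le\pi(g)\ \text{ for all } i,g,\quad\text{with equality if }g\in X_i.
\end{equation}
Thus $X$ maximizes $\sum_i\alpha_iv_i(X_i)$ and is Pareto efficient.

\emph{Alignment.} Group the agents into classes $C_1,\dots,C_k$ of equal $\alpha_i$, with values $\alpha^{(1)}>\dots>\alpha^{(k)}$, and put $C_{k+1}=\emptyset$. Let
\[
H_l=1+\kappa\sum_{h\in C_1\cup\dots\cup C_{l-1}}w_hB_h\qquad(1\le l\le k+2).
\]
At termination $\alpha_h\le B_h<2\alpha_h$, and $\alpha_h\ge\alpha_i$ implies $B_h\ge B_i$. In line~\ref{line:hand}, agent $i\in C_l$ receives all purchases of $\{i,h\}$ if $\alpha_h>\alpha_i$, and none if $\alpha_h<\alpha_i$. So the price of her fractional bundle, divided by $w_i$, lies between $H_l$ and $H_{l+1}-\kappa w_iB_i\le H_{l+1}-2\alpha_i/w_{min}$.

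By summation by parts, rounding changes her value by at most one, and hence the price of her bundle by at most $\alpha_i$. With $t_i=\pi(X_i)/w_i$ we obtain
\begin{equation}\label{eq:band}
H_l-\frac{\alpha^{(l)}}{w_{min}}\le t_i\le H_{l+1}-\frac{\alpha^{(l)}}{w_{min}}\qquad(i\in C_l).
\end{equation}
Discarding $g_0$ does not harm the lower bound. Indeed, an agent who held part of $g_0$ has $\alpha_i=\bar\alpha\ge1$ and $l=1$, so for her that bound is negative.

By \eqref{eq:band}, the vectors $(1/\alpha_i)_i$ and $t$ are aligned. Let $q$ be their charges from Lemma~\ref{lem:aligned}(b), and put $p_i=w_i(\max_hq_h-q_i)$. By \eqref{eq:mbb},
\[
\frac{v_i(X_j)}{w_j}-q_j\le\frac{t_j}{\alpha_i}-q_j\le\frac{t_i}{\alpha_i}-q_i=\frac{v_i(X_i)}{w_i}-q_i,
\]
so $(X,p)$ is weighted envy-free.

\emph{The bound.} Let $\tau_l=\min_{i\in C_l}t_i$ for $l\le k$, and let $\tau_{k+1}=\max_it_i$. By \eqref{eq:band}, $\tau_{l+1}-\tau_l\le H_{l+2}-H_l+\alpha^{(l)}/w_{min}$. The charges are non-negative, and
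\[
\max_hq_h=\sum_{l=1}^k\frac{\tau_{l+1}-\tau_l}{\alpha^{(l)}}
\le\sum_{l=1}^k\Big(2\kappa\!\!\sum_{h\in C_l\cup C_{l+1}}\!\!w_h+\frac1{w_{min}}\Big)
\le4\kappa+\frac n{w_{min}}.
\]
Since $n\le1/w_{min}\le n\rho$, we get $p_i\le9w_i/w_{min}^2\le9n\rho^2$.
\end{proof}

\subsection{Matroidal valuation}

Aziz et al.~\citep[Theorems 7 and 9]{Aziz} give matroidal instances in which every non-wasteful weighted envy-freeable allocation requires a subsidy of $\rho$ for some agent, and others in which it requires $\frac m2(\rho-1)$. We show that the sum of these two amounts always suffices.

\begin{theorem}\label{thm:matroid}
For matroidal valuations, one can compute in polynomial time a weighted envy-free outcome $(X,p)$ such that $X$ is welfare maximizing and $p_i\le\frac m2(\rho-1)+\rho$ for all $i$.
\end{theorem}
\begin{proof}
Call a family of disjoint sets $(A_i)_{i\in N}$ \emph{clean} if $v_i(A_i)=|A_i|$ for all $i$. The General Yankee Swap \citep{VZ} computes in polynomial time a clean family of maximum total size that is weighted leximin. That is, with $x_i=|A_i|$, it lexicographically maximizes the increasingly sorted vector of the levels $x_i/w_i$. Let $D$ be the set of items it leaves over.

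\emph{Completing the allocation.} By the matroid union theorem \citep{Oxley}, there is $Z\subseteq M$ with $\sum_ix_i=|M\setminus Z|+\sum_iv_i(Z)$. Since $|A_i\cap Z|\le v_i(Z)$, this forces $D\subseteq Z$ and $|A_i\cap Z|=v_i(Z)$ for all $i$. If $k$ maximizes $v_k(Z)$, then
\[
v_i(A_k\cup D)\le v_i(Z)+|A_k\setminus Z|\le x_k\qquad\text{for all }i.
\]
By trying all agents, find a $k$ with $v_i(A_k\cup D)\le x_k$ for all $i$. Let $X_k=A_k\cup D$, and $X_i=A_i$ for $i\ne k$. Then $X$ is welfare maximizing, and $v_i(X_j)\le x_j=v_j(X_j)$ for all $i,j$. As in \citep[Lemma 1]{Aziz}, we get $\ell(i,j)\le x_j/w_j-x_i/w_i$, so no cycle is positive.

\emph{Runs.} Fix a simple path $P$ in the weighted envy-graph. Call an edge $(i,j)$ \emph{up}, \emph{flat} or \emph{down} according as $v_i(X_j)$ is greater than, equal to or less than $x_i$. A \emph{run} is a subpath that starts with an up edge and has no down edge. We claim that a run from $h$ to $e$ has length at most $1/w_e$.

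By the augmentation property, $h$ can add an item from her successor's bundle to $A_h$ and stay independent. This item is not in $D$, since the total size is maximum. The successor $j$ is left with an independent set of size $x_j-1$. If $j\ne e$, she values the next bundle, which is still untouched, at $x_j$ or more. So she can take an item from it in the same way. Continuing, we obtain a clean family in which $h$ has gained one item, $e$ has lost one, and all other sizes are unchanged. The leximin property gives $x_h/w_h\ge(x_e-1)/w_e$. So the run has length at most $x_e/w_e-x_h/w_h\le1/w_e$.

\emph{The length of $P$.} Scan $P$ from its start, extending each run as far as possible. This cuts $P$ into pieces of three kinds.
\begin{enumerate}
\item A single flat or down edge $(i,j)$. With $b=v_i(X_j)\le x_i$, its length is at most $b(1/w_j-1/w_i)$.
\item A run ending at $i$, followed by a down edge $(i,j)$. With $b=v_i(X_j)\le x_i-1$, its length is at most $b/w_j-(x_i-1)/w_i\le b(1/w_j-1/w_i)$.
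\item At most one final run, of length at most $1/w_{min}$.
\end{enumerate}
In the first two cases $0\le b\le\min\{x_i,x_j\}$. Let $E_\theta$ be the set of edges $(i,j)$ of $P$ with $1/w_i\le\theta<1/w_j$. Then
\[
\ell(P)\le\frac1{w_{min}}+\int_{1/w_{max}}^{1/w_{min}}\sum_{(i,j)\in E_\theta}\min\{x_i,x_j\}\,d\theta.
\]
The edges of $E_\theta$ are vertex-disjoint, so the integrand is at most $m/2$. Therefore $w_{max}\,\ell(P)\le\rho+\frac m2(\rho-1)$, which bounds the minimum subsidies. They are found by a longest path computation.
\end{proof}

\section{Approximate envy-freeness and weighted envy-freeability}\label{sec:approx}

An allocation is \emph{weighted envy-free up to one item transfer} (WEF1-T) if, whenever $v_i(X_i)/w_i<v_i(X_j)/w_j$, some $g\in X_j$ satisfies $v_i(X_i\cup\{g\})/w_i\ge v_i(X_j\setminus\{g\})/w_j$. For two additive agents, a weighted envy-freeable WEF1-T allocation always exists \citep{Aziz}. A small instance of the kind used for the lower bounds shows that this does not extend.

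\begin{proposition}\label{prop:transfer}
For every $n\ge3$, there is an additive instance with four identical items in which no weighted envy-freeable allocation is WEF1-T.
\end{proposition}
\begin{proof}
Let agents $1,2,3$ have weights in the ratio $3:4:5$ and per-item values $\frac13,\frac23,1$. Any other agents have value zero. By Lemma~\ref{lem:aligned}(a), the counts of a weighted envy-freeable allocation satisfy $x_1/3\le x_2/4\le x_3/5$. If $x_1\ge1$, then $x_2\ge2$ and $x_3\ge3$, which is impossible. So $x_1=0$, and by the same lemma the agents of value zero get nothing. Now $x_2+x_3=4$ forces $x_3\ge3$. Agent $1$ still envies agent $3$ after one transfer, since $1/3<2/5$.
\end{proof}

\section{Conclusions}\label{sec:conc}

For every weight vector, general additive valuations need no more subsidy in the worst case than identical items do, and the exact amounts can be read off from staircases. For matroidal valuations and non-wasteful allocations, the bounds in terms of $m$ and $\rho$ now differ by a factor of at most two.

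We do not know whether the outcome of Theorem~\ref{thm:main} can be found in polynomial time, or even whether Theorem~\ref{thm:poly} can be improved to $O(n\rho)$. It is also open whether $S_i(w)$ and $S(w)$ remain sufficient for mixtures of goods and chores, as they do for equal weights \citep{LMS}.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
For $y=k+u$ with $k\in\mathbb Z_{\ge0}$ and $u\in[0,1)$, let
\[
f^+(y)=k+\min\{2u,1\},\qquad f^-(y)=k+\max\{2u-1,0\}.
\]
Both functions are continuous and non-decreasing, and both fix the integers. Considering $u\le\frac12$ and $u>\frac12$ separately shows that $f^-(y)\le\lfloor f^+(y)\rfloor$.

Let $F_{ij}$ be the piecewise linear interpolation of the non-decreasing sequence $k\mapsto\lfloor kw_j/w_i\rfloor$, and let $b_j=\lfloor w_jT\rfloor$. Process the agents in order of non-increasing $\lambda$. Let $y_j$ be the minimum of $b_j$ and the numbers
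\begin{equation}\label{eq:term}
F_{ij}\big(f^-(y_i)\big)+b_j\max\Big\{0,\,1-\frac{\lambda_i-\lambda_j}{\varepsilon}\Big\}
\end{equation}
over all $i$ with $\lambda_i>\lambda_j$. Put $z_j(\lambda)=f^+(y_j)\ge0$.

If $\lambda_i=\lambda_j$, then \eqref{eq:term} is at least $b_j$. So on the closed set where $\lambda$ is non-increasing along a given $\sigma$, we may equally take the minimum over all $i$ preceding $j$ in $\sigma$. By induction along $\sigma$, the map $z$ is continuous on this set. Finitely many such sets cover $\mathbb R^N$, so $z$ is continuous.

(i) We have $y_j\le b_j$, and hence $z_j\le b_j$.

(ii) If $\lambda_i\ge\lambda_j+\varepsilon$, then $y_j\le F_{ij}(f^-(y_i))\le F_{ij}(\lfloor z_i\rfloor)$. The last number is an integer, so $\lceil z_j\rceil\le F_{ij}(\lfloor z_i\rfloor)\le\lfloor z_i\rfloor w_j/w_i$.

(iii) Let $c=c^\sigma(T)$. We show $y_j\ge c_j$ by induction along $\sigma$. Certainly $b_j\ge c_j$. If $\lambda_i>\lambda_j$, then $i$ precedes $j$, so $y_i\ge c_i$ and $c_i/w_i\ge c_j/w_j$. Thus \eqref{eq:term} is at least $F_{ij}(c_i)\ge c_j$. Hence $y_j\ge c_j$, and $z_j\ge c_j$.
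\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:values}]
Let $a=\sigma(1)$ and $i\ne a$. Then $d_i^{\sigma,s}/w_i$ equals $1/w_a$ plus the fall in level along the staircase from $a$ to $i$. The step to an agent $h$ contributes less than $1/w_h$. It contributes zero if $h$ has the same weight as her predecessor.

(1) The inequalities follow at once. For the equality, rename the agents so that $i=n$, and take $\sigma=(1,\dots,n)$. Fix $\eta\in(0,1)$ and put $u_k=s/w_1-(1-\eta)\sum_{h=2}^k1/w_h$. The numbers $1,w_2/w_1,\dots,w_n/w_1$ are linearly independent over $\mathbb Q$. By Kronecker's theorem, the points $(sw_k/w_1)_{k\ge2}$ with $s\in\mathbb Z_{\ge0}$ are dense modulo one. So we can choose $s$ such that each $u_k$ is as close as we like to a multiple of $1/w_k$. These multiples fall at step $k$ by an amount strictly between $0$ and $1/w_k$, so they are the levels of the staircase. Hence $S_n(w)/w_n\ge(1-\eta)\sum_h1/w_h$. Now let $\eta\to0$.

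(2) At most $2k$ steps change the weight. For equal weights, $d_i^{\sigma,s}=1$ for all $i\ne a$.

(3) With agent $1$ first, $d_2^{\sigma,s}$ is $k_2/k_1$ plus the fractional part of $sk_2/k_1$. The largest such fractional part is $(k_1-1)/k_1$. The other case is symmetric.

(4) Call the agent of relative weight $k+1$ heavy, and the others light. If the heavy agent is first, periodicity lets us assume $0\le s\le k$. Every light agent then has $\max\{s-1,0\}$ items, and her deficit is less than $2$.

If a light agent is first, we may assume $0\le s\le k-1$. The light agents before the heavy one have $s$ items and deficit at most $1$. The heavy agent has $s$ items and deficit $1+(s+1)/k\le2$. The later light agents have $\max\{s-1,0\}$ items and deficit at most $2$. When $s=k-1$ and the heavy agent is second, every agent but the first has deficit exactly $2$.
\end{proof}

\begin{thebibliography}{99}
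\bibitem{Aziz} H.~Aziz, X.~Huang, K.~Kimura, I.~Saha, Z.~Sun, M.~Suzuki, and M.~Yokoo. Weighted envy-free allocation with subsidy. arXiv:2408.08711, 2024.
\bibitem{BK} S.~Barman and S.~K. Krishnamurthy. On the proximity of markets with integral equilibria. In \emph{AAAI}, 2019.
\bibitem{Brustle} J.~Brustle, J.~Dippel, V.~V. Narayan, M.~Suzuki, and A.~Vetta. One dollar each eliminates envy. In \emph{EC}, 2020.
\bibitem{BCKM} E.~Budish, Y.-K. Che, F.~Kojima, and P.~Milgrom. Designing random allocation mechanisms: Theory and applications. \emph{American Economic Review}, 103(2), 2013.
\bibitem{DPSV} N.~R. Devanur, C.~H. Papadimitriou, A.~Saberi, and V.~V. Vazirani. Market equilibrium via a primal--dual algorithm for a convex program. \emph{Journal of the ACM}, 55(5), 2008.
\bibitem{GSW} J.~Garg, E.~Sharma, and X.~Wu. Tight subsidy bounds for weighted proportional allocation of mixed manna. arXiv:2609.15208, 2026.
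\bibitem{Goko} H.~Goko, A.~Igarashi, Y.~Kawase, K.~Makino, H.~Sumita, A.~Tamura, Y.~Yokoi, and M.~Yokoo. A fair and truthful mechanism with limited subsidy. \emph{Games and Economic Behavior}, 144, 2024.
\bibitem{HS} D.~Halpern and N.~Shah. Fair division with subsidy. In \emph{SAGT}, 2019.
\bibitem{Merged} N.~Klein Elmalem, H.~Aziz, R.~Gonen, X.~Huang, K.~Kimura, I.~Saha, E.~Segal-Halevi, Z.~Sun, M.~Suzuki, and M.~Yokoo. Whoever said money won't solve all your problems? Weighted envy-free allocation with subsidy. arXiv:2502.09006, 2025.
\bibitem{KGS} N.~Klein Elmalem, R.~Gonen, and E.~Segal-Halevi. Weighted envy freeness with bounded subsidies. arXiv:2411.12696, 2024.
\bibitem{LMS} X.~Lu, S.~Mackenzie, and M.~Suzuki. Optimal subsidy bounds for goods and chores: One dollar each suffices. arXiv:2607.10089, 2026.
\bibitem{Oxley} J.~Oxley. \emph{Matroid Theory}. Oxford University Press, second edition, 2011.
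\bibitem{PV} S.~Panchapakesan and R.~Vaish. Best-of-both-worlds fair division via subsidies. arXiv:2610.14994, 2026.
\bibitem{VZ} V.~Viswanathan and Y.~Zick. A general framework for fair allocation under matroid rank valuations. In \emph{EC}, 2023. arXiv:2208.07311.
\end{thebibliography}

\end{document}
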